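\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}
\def\E{\mathbb E}
\def\bbR{\mathbb R}
\def\sU{\mathcal U}
\def\sA{\mathcal A}
\def\dif{\mathrm d}
\def\var{\mathrm{var}}
\def\sgn{\mathrm{sgn}}
\def\sech{\mathrm{sech}}
\def\cyc{\mathrm{cyc}}
\def\N{\mathrm N}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{ass}{Assumption}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\Large On semi-supervised estimation from matched sets\\[3pt] using exponential tilt mixture models}

\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract.}
Consider a matched case-control study in which each matched set also contains subjects whose labels are unknown. An exponential tilt mixture model holds within each set, with a common slope and with a baseline distribution and a class proportion that vary arbitrarily between sets. In a single large population, unlabeled data are known to give no efficiency gain for the slope when their class proportion equals that of the labeled data. We show that matching changes this conclusion. For continuous predictors, we find all unbiased estimating functions, derive the semiparametric efficiency bound, and construct an estimator that attains it. One unlabeled subject per set strictly improves on conditional logistic regression in every direction, whether or not the class proportions agree. With many unlabeled subjects the improvement can be arbitrarily large, even at equal proportions. Moreover, the information is zero with one labeled subject per set, however many unlabeled subjects are added, but is positive definite with two labeled subjects and one unlabeled subject, even if the two labels are the same.

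\section{Introduction}

Semi-supervised estimation supplements observations of predictors $x$ and a binary label $y$ with observations of $x$ alone. The exponential tilt mixture (ETM) model assumes that the log density ratio of the two classes is linear in $x$, and that the unlabeled data are a mixture of the same two classes \citep{qin1999,tan2009,zhang2020}. \citet{tian2023} compared maximum likelihood in this model with supervised logistic regression, under both random and outcome-stratified sampling. In each of their settings, the two estimators of the slope have the same asymptotic variance when the labeled and unlabeled class proportions agree. \citet{quan2024} proved that the maximum likelihood estimator is semiparametric efficient under outcome-stratified sampling, so that no other regular estimator can break this tie.

These results concern large samples from one population. Outcome-stratified data, however, are often collected in many small matched sets, such as a case and a control from the same neighborhood. Each set has its own predictor distribution and prevalence, and the standard analysis is conditional logistic regression \citep{breslow1980}. Suppose that predictors are also available for further members of each set, whose labels were never ascertained. Can they be used at all, when each set has its own unknown class proportion? If so, does the tie at equal proportions persist?

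To our knowledge, these questions have not been studied. Likelihood and moment methods for contaminated controls \citep{lancaster1996}, like those above, estimate the class proportion from a large sample. For labeled data, the efficiency of conditional scores in mixture models is classical \citep{lindsay1983}. \citet{tennenbaum2026} seek to improve conditional logistic regression through a prior built from concordant, fully labeled pairs. The closest work in method is on panel data. Functional differencing \citep{bonhomme2012} is a general way to find moment conditions free of incidental parameters; see \citet{dano2025} for logit models and \citet{davezies2023} for determinantal conditions and efficiency bounds. Zero-information results go back to \citet{chamberlain2010}, and \citet{altonji2005} use exchangeability within groups for identification. We borrow the viewpoint of functional differencing. Unlike the usual panel analysis, we condition only on the unordered predictors of a set, and the new information lies in which of them are labeled.

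Let each set contain $n_0$ controls, $n_1$ cases and $m$ unlabeled subjects, with $n=n_0+n_1$. Let $I_m$ be the efficient information per set, so that $I_0$ is the information of conditional logistic regression. For a nonzero slope and continuous predictors (Assumption~\ref{ass}), our findings are as follows.
\begin{itemize}
\item The unlabeled subjects contribute through functions that are alternating in two labeled subjects and one unlabeled subject (Proposition~\ref{pro:char}). The resulting bound is attained without a model for the variation between sets (Proposition~\ref{pro:est}).
\item If $n\ge2$, then $I_1-I_0$ is positive definite for all class proportions. If $n=1$, then $I_m=0$ for all $m$ (Proposition~\ref{pro:gain}).
\item As $m\to\infty$, unlabeled subjects can recover all the information about the direction of the slope that is lost by having small sets (Proposition~\ref{pro:limit}). For Gaussian pairs at Mahalanobis distance $\Delta$ and equal class proportions, the variance is then reduced by a factor between $e^{\Delta^2/8}$ and $\sqrt2\,e^{\Delta^2/8}$ (Proposition~\ref{pro:gauss}).
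\end{itemize}
Table~\ref{tab} collects the comparisons.

\begin{table}[t]
\caption{Information about the slope}\label{tab}
\centering\small
\begin{tabular}{lll}\toprule
Design & Labeled data only & With unlabeled data\\ \midrule
One population, equal proportions & logistic regression & unchanged \citep{tian2023}\\
Matched sets, $n=1$ & $I_0=0$ & $I_m=0$ for all $m$\\
Matched sets, $n\ge2$, one class labeled & $I_0=0$ & $I_m\succ0$ for all $m\ge1$\\
Matched sets, both classes labeled & $I_0\succ0$ & $I_m\succ I_0$ for all $m\ge1$\\ \bottomrule
\end{tabular}
\end{table}

We write $U_1\preceq U_2$ or $U_1\prec U_2$ if $U_2-U_1$ is non-negative or positive definite, $v^{\otimes2}=vv^\T$, and $\sum_\cyc$ for a sum over $(i,j)=(1,2),(2,3),(3,1)$. All proofs are in the Supplement.

\section{Exponential tilt model and conditional logistic regression}\label{sec:back}

Let $G_0$ and $G_1$ be the distributions of $x\in\bbR^d$ among controls and cases in one population. The ETM model states that
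\[
\dif G_1\propto\exp(\beta^\T x)\,\dif G_0,\qquad F=(1-\rho)G_0+\rho G_1,
\]
where $F$ is the unlabeled distribution and $0<\rho<1$. By Bayes's rule, it can be parametrized by $\beta$ and $\omega=(F,\alpha)$, with $\alpha\in\bbR$, through
\begin{equation}\label{eq:etm}
p(x)=\frac{e^{\alpha+\beta^\T x}}{1+e^{\alpha+\beta^\T x}},\quad
\rho=\int p\,\dif F,\quad
\dif G_1=\frac{p\,\dif F}{\rho},\quad
\dif G_0=\frac{(1-p)\,\dif F}{1-\rho}.
\end{equation}

Fix labels $y_1,\ldots,y_n$, of which $n_1$ equal one, and draw $x_i\sim G_{y_i}$ independently. Write
\[
\eta_i=\beta^\T x_i,\qquad t_i=e^{\eta_i},\qquad p_i=p(x_i),\qquad T=\prod_{i=1}^n t_i^{y_i}.
\]
Given the unordered predictors, the likelihood is free of $\omega$. Its score is
\begin{equation}\label{eq:cl}
S_c=\frac{\partial}{\partial\beta}\log\frac{T}{\sum_{C}\prod_{i\in C}t_i},
\end{equation}
where $C$ ranges over subsets of $\{1,\ldots,n\}$ of size $n_1$. The conditional logistic estimator $\tilde\beta$ sets the sum of these scores over $K$ independent sets to zero. If both classes are present, then under Assumption~\ref{ass} below, $\sqrt K(\tilde\beta-\beta^*)$ is asymptotically normal with variance $\var(S_c)^{-1}$. If only one class is present, then $S_c=0$.

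\section{Matched sampling exponential tilt mixture model}\label{sec:model}

\subsection{Matched sampling setup}

Fix $n_0,n_1,m$ with $n\ge1$, and let $N=n+m$. The data are $K$ independent sets, each generated as follows.
\begin{itemize}
\item Draw an unobserved $\omega=(F,\alpha)$ from a distribution $\Lambda$, where $F$ has a Lebesgue density $f$.
\item Given $\omega$, independently draw $x_i\sim G_{y_i}$ for $i\le n$ and $x_i\sim F$ for $n<i\le N$, according to \eqref{eq:etm}. Observe $X=(x_1,\ldots,x_N)$.
\end{itemize}
The parameter of interest is $\beta$, the distribution $\Lambda$ is unrestricted, and $K\to\infty$. Equal class proportions correspond to $\rho=n_1/n$ almost surely. By renaming the classes, we may assume $n_0\ge1$. If also $n_1\ge1$, we order the subjects so that $y_1=1$ and $y_2=0$.

Unless otherwise indicated, all quantities are evaluated at the true value $(\beta^*,\Lambda^*)$, under which $X$ has distribution $P$. The following is assumed throughout.

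\begin{ass}\label{ass}
The slope $\beta^*$ is nonzero. For some $\epsilon>0$, $\Lambda^*$-almost surely, $f$ is continuous and positive on $\bbR^d$, $\int\|x\|^2\dif F\le1/\epsilon$, and $\epsilon\le\rho\le1-\epsilon$.
\end{ass}

Let $q(X\mid\omega)$ be the density of $X$ given $\omega$, and $q(X)$ that of $P$. Moving a small mass of $\Lambda^*$ to a point $\omega$, whose $f$ is bounded with compact support, gives the nuisance score $q(X\mid\omega)/q(X)-1$. Let $\sU_m$ be the space of mean-zero functions in $L^2(P)$ that are orthogonal to all such scores. This is the space of unbiased estimating functions at $\beta^*$. It contains every bounded function with mean zero under every $\omega$.

\subsection{Unbiased estimating functions}

Consider a case $x_1$, a control $x_2$ and an unlabeled subject $x_3$. Given its hidden label, $x_3$ is exchangeable with one of the other two, although we do not know which. A function that changes sign under \emph{every} transposition of the three subjects therefore has mean zero, whatever $G_0$, $G_1$ and $\rho$ may be. For $d=1$, for example, the permutation that sorts $(x_1,x_2,x_3)$ is even with probability exactly $1/2$. We show that this observation, together with the symmetries within the labeled and the unlabeled subjects, exhausts the restrictions of the model.

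For $n\ge2$ and $m\ge1$, let $\sA h=\sum_\sigma\sgn(\sigma)\,h\circ\sigma$, where $\sigma$ ranges over the six permutations of the arguments $(x_1,x_2,x_{n+1})$. Consider two types of functions:
\begin{equation}\label{eq:types}
\text{(I)}\quad\psi(X;\beta)=\frac{h-h\circ\tau}{T},\qquad\qquad
\text{(II)}\quad\psi(X;\beta)=\frac{t_1\,\sA h}{T}.
\end{equation}
Here $\tau$ transposes two labeled arguments or two unlabeled arguments. Type II is absent if $n=1$ or $m=0$. We call \eqref{eq:types} \emph{basic functions} when $h$ ranges over the countable family $h(X)=(1-\|X-z\|/r)_+$, with rational $z\in\bbR^{dN}$ and rational $r>0$.

\begin{pro}\label{pro:char}
Every basic function $\psi(X;\beta)$ has mean zero under $(\beta,\omega)$, for every $\omega$. For $\psi\in L^2(P)$, the following are equivalent.
\begin{itemize}
\item[(i)] $\psi\in\sU_m$.
\item[(ii)] For almost every $X$ and all $\theta\in\bbR$, the sum of $\psi\,T\prod_{i>n}(1+\theta t_i)$ over the $N!$ permutations of $X$ is zero.
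\item[(iii)] $\psi$ lies in the closed linear span of the basic functions.
\end{itemize}
\end{pro}

In particular, $\sU_m\subset\sU_{m+1}$. Type II functions exist even when no case is labeled, because weighting a control by $t_1$ turns its distribution into a multiple of $G_1$.

\subsection{Efficient estimation}

If $\omega$ were observed, the score for $\beta$ would be
\[
S=\sum_{i=1}^n\big[(y_i-p_i)x_i-\E\{(y_i-p_i)x_i\mid\omega\}\big].
\]
Let $\Pi_m$ denote orthogonal projection onto $\sU_m$, applied coordinatewise, and define
\[
I_m=\var(\Pi_mS).
\]

\begin{lem}\label{lem:bound}
If $I_m\succ0$, then the limit distribution of any regular estimator of $\beta$ is a convolution of $\N(0,I_m^{-1})$ with another distribution. If $I_m=0$, then no regular asymptotically linear estimator exists. Moreover, $\Pi_0S=S_c$.
\end{lem}

The last statement recovers the efficiency of conditional logistic regression for labeled data. Any improvement on $\tilde\beta$ must therefore come from the unlabeled subjects.

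To attain the bound, we combine the basic functions by the regularized method of moments of \citet{carrasco2000}. Let $\mathcal B$ be a known compact set that excludes $0$ and has $\beta^*$ in its interior. Enumerate the basic functions. Multiply the $k$th by a positive constant so that it and its first two derivatives in $\beta$ are bounded by $2^{-k}$, for all $X$ and $\beta\in\mathcal B$. This gives a vector $\Psi(X;\beta)\in\ell^2$. With $\mathbb P_K$ denoting the average over sets, define
\begin{gather*}
\check\beta=\mathop{\mathrm{argmin}}_{\beta\in\mathcal B}\|\mathbb P_K\Psi(\beta)\|,\qquad
\hat D=-\mathbb P_K\frac{\partial\Psi(\check\beta)}{\partial\beta^\T},\qquad
\hat\Gamma=\{\mathbb P_K\Psi(\check\beta)^{\otimes2}+K^{-1/5}\mathrm{Id}\}^{-1}\hat D,\\
\hat\beta_m=\check\beta+(\hat\Gamma^\T\hat D)^{-1}\hat\Gamma^\T\,\mathbb P_K\Psi(\check\beta).
\end{gather*}

\begin{pro}\label{pro:est}
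Let $n\ge2$ and $m\ge1$. As $K\to\infty$, $\hat\beta_m$ is regular and asymptotically linear with influence function $I_m^{-1}\Pi_mS$. Hence $\sqrt K(\hat\beta_m-\beta^*)\to_{\mathcal D}\N(0,I_m^{-1})$.
\end{pro}

The invertibility of $I_m$ is part of Proposition~\ref{pro:gain}. The estimator uses no knowledge of $\Lambda^*$ and estimates none of the class proportions.

\section{Efficiency comparisons}\label{sec:comp}

\subsection{Fixed number of unlabeled subjects}

The next result answers the two questions in the Introduction.

\begin{pro}\label{pro:gain}
(i) If $n=1$, then $I_m=0$ for every $m$.

(ii) If $n\ge2$, then $I_0\prec I_1\preceq I_2\preceq\cdots$. This holds for every $\Lambda^*$ satisfying Assumption~\ref{ass}, including those with $\rho=n_1/n$ almost surely.
\end{pro}

Part (ii) contrasts with Proposition 6 of \citet{tian2023}. It does not conflict with the theory of regression with outcomes missing at random, which they use to explain their equality. That theory takes the regression function to be known up to finitely many parameters. Here each set has a latent intercept, and its unlabeled members come from the same latent population as its labeled members.

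The proposition also covers designs without confirmed controls. Matching one case to any fixed number of unscreened subjects gives zero information, if the prevalence varies freely between sets. Matching two cases to one unscreened subject permits estimation at rate $\sqrt K$.

For a case-control pair with one unlabeled subject, the gain has a closed form. Number the three predictor values in a way that ignores their roles, say by increasing $\eta$. Given these values, let $\pi_{ij}$ be the probability that $x_i$ belongs to the case and $x_j$ to the control, and let $\delta_{ij}=\pi_{ij}-\pi_{ji}$.

\begin{pro}\label{pro:pair}
If $n_0=n_1=1$, then
\[
I_1-I_0=\E\left[\frac{\big\{\sum_\cyc\delta_{ij}(x_i-x_j)/\sinh(\eta_i-\eta_j)\big\}^{\otimes2}}
{\sum_\cyc\delta_{ij}\tanh\{(\eta_i-\eta_j)/2\}}\right].
\]
\end{pro}

\subsection{Many unlabeled subjects}

We next study $I_\infty=\lim_{m\to\infty}I_m$. For a given $\omega$, let
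\[
w(x)=p(1-p)\left\{\frac{n_1(1-p)}{\rho}+\frac{n_0\,p}{1-\rho}\right\},\qquad
\bar x=\frac{\int x\,p(1-p)\,\dif F}{\int p(1-p)\,\dif F},
\]
and let $e(\eta)$ be the mean of $x$ given $\beta^{*\T}x=\eta$ under $F$. Define
\[
I^-=\E\int w(x)\{x-e(\beta^{*\T}x)\}^{\otimes2}\dif F,\qquad
I^+=\E\int w(x)(x-\bar x)^{\otimes2}\dif F.
\]

\begin{pro}\label{pro:limit}
Let $n\ge2$. Suppose that, under $\Lambda^*$, $\rho$ is almost surely a measurable function of $F$, for example a constant. Then $I^-\preceq I_\infty\preceq I^+$. In particular, $I_\infty b=I^+b$ for every $b\in\bbR^d$ such that $b^\T e(\eta)$ is almost surely free of $\eta$.
\end{pro}

The condition on $\rho$ concerns only the true distribution and is not imposed on the model. When $\rho=n_1/n$, the weight reduces to $w=np(1-p)$. The integral in $I^+$ is then the information about the slope, per $n$ labeled subjects, of ordinary logistic regression in one large sample from the population $\omega$. This is the common value of the supervised and semi-supervised information in \citet{tian2023}.

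Thus, at equal class proportions, the same ceiling applies to both designs. One large labeled sample already reaches it, which is the tie. Small labeled sets fall strictly below it, and unlabeled subjects close the gap, completely so in the directions described in Proposition~\ref{pro:limit}.

\section{Gaussian example}\label{sec:gauss}

The size of the improvement can be calculated exactly for Gaussian classes. Let $d\ge2$, $n_0=n_1=1$ and $\rho=1/2$, so that the class proportions are equal. Let $G_0=\N(\mu,\mathrm{Id})$ and $G_1=\N(\mu+\beta^*,\mathrm{Id})$, where $\mu$ has any distribution with bounded support across sets. Write $\Delta=\|\beta^*\|$.

\begin{pro}\label{pro:gauss}
For every nonzero $b$ orthogonal to $\beta^*$, the ratio of the asymptotic variances of $b^\T\tilde\beta$ and $b^\T\hat\beta_m$ satisfies
\[
\lim_{m\to\infty}\frac{b^\T I_0^{-1}b}{b^\T I_m^{-1}b}
=e^{\Delta^2/8}\,\frac{\E\,\sech(\Delta Z/2)}{\E\,\sech(\Delta Z/\sqrt2)}
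\in\big(e^{\Delta^2/8},\ \sqrt2\,e^{\Delta^2/8}\big),\qquad Z\sim\N(0,1).
\]
\end{pro}

To first order, these contrasts determine the error in the estimated direction of the slope. The two Gaussian classes in the simulation study of \citet{tian2023} have $\Delta^2=12.24$ after standardization. At equal class proportions, their asymptotic variance ratio is $1$. For the same two classes under matched-pair sampling, the limiting ratio above is between $4.6$ and $6.6$.

\section{Conclusion}

For ETM models with many small matched sets, we have determined the unbiased estimating functions and the efficiency bound, and shown that the bound is attainable. Unlabeled subjects increase the information if and only if each set has at least two labeled subjects. A difference in class proportions is not needed, and the gain is not bounded by any constant.

Several questions remain. We have not obtained a rate in Proposition~\ref{pro:limit}, and the number of unlabeled subjects needed to approach the limit may be large for well-separated classes. The estimator $\hat\beta_m$ establishes attainability, but we have not examined its finite-sample behavior. Finally, discrete predictors need a separate analysis: for a pair with one unlabeled subject and a single binary predictor, every alternating function vanishes.

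\clearpage
\setcounter{section}{0}\setcounter{equation}{0}\setcounter{lem}{0}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelem}{S\arabic{lem}}

\begin{center}{\Large Supplementary Material}\end{center}

\section{Technical details for Section \ref{sec:model}}

\subsection{Preparation}

Put $\theta=e^\alpha$ and $g(x)=f(x)/(1+\theta e^{\beta^\T x})$. By \eqref{eq:etm},
\begin{equation}\label{eq:dens}
q(X\mid\omega;\beta)=\frac{\theta^{n_1}}{\rho^{n_1}(1-\rho)^{n_0}}\;T\prod_{i>n}(1+\theta t_i)\prod_{i=1}^Ng(x_i).
\end{equation}
For $\Lambda^*$-almost every $\omega$, this is positive and continuous in $(X,\beta)$. By Fatou's lemma, its integral $q(X;\beta)$ against $\Lambda^*$ is positive and lower semicontinuous. It is therefore bounded away from zero on compact sets. In particular, functions in $L^2(P)$ are locally Lebesgue integrable. If $n\ge2$ and $m\ge1$, then $y_2=0$ by our convention, and
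\begin{equation}\label{eq:AB}
q(X)=t_1^{y_1}\{A(X)+B(X)\,t_{n+1}\},
\end{equation}
where $A$ and $B$ are positive, finite almost everywhere, and symmetric in $(x_1,x_2,x_{n+1})$.

We use two lemmas. The first rests on the classical recurrence for divided differences.

\begin{lem}\label{lem:alg}
Let $t_1,\ldots,t_N$ be distinct real numbers. Let $V$ be the space of functions on $n$-subsets $L$ of $\{1,\ldots,N\}$ spanned by $L\mapsto\prod_{k\notin L}(1+\theta t_k)$, $\theta\in\bbR$. Then $H\in V$ if and only if
\begin{equation}\label{eq:three}
(t_i-t_j)H(R\cup\{i,j\})+(t_j-t_k)H(R\cup\{j,k\})+(t_k-t_i)H(R\cup\{k,i\})=0
\end{equation}
for all $(n-2)$-subsets $R$ and distinct $i,j,k\notin R$. For $n=1$ or $m=0$ the condition is empty.
\end{lem}

\begin{lem}\label{lem:dual}
Fix $\beta$. Let $H$ be locally integrable with $\int HT\psi\,\dif X=0$ for every basic function $\psi(\cdot\,;\beta)$. Then, almost everywhere, $H$ is symmetric in the labeled arguments and in the unlabeled arguments. If $n\ge2$ and $m\ge1$, then also $\sA(t_1H)=0$ almost everywhere.
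\end{lem}

\subsection{Proof of Proposition \ref{pro:char}}

For a type I function, $\psi\,q(X\mid\omega;\beta)$ changes sign under $\tau$, by \eqref{eq:dens}. For a type II function, this product is $(t_1+\theta t_1t_{n+1})\sA h$ times a function symmetric in $(x_1,x_2,x_{n+1})$. The term $t_1\sA h$ changes sign when $x_2$ and $x_{n+1}$ are exchanged, and $t_1t_{n+1}\sA h$ changes sign when $x_1$ and $x_{n+1}$ are exchanged. So the integral vanishes for both types. Since $\sU_m$ is closed, (iii) implies (i).

Suppose (i) holds. Then $\int\psi\,q(X\mid\omega)\,\dif X=0$ whenever $f$ is bounded with compact support. Fix $\theta>0$ and choose $f$ so that $g\propto\sum_{k=1}^N\lambda_k1_{E_k}$, with bounded boxes $E_k$ and $\lambda_k>0$. Up to a positive factor, the integral is a polynomial in $(\lambda_1,\ldots,\lambda_N)$, which must vanish identically. Its coefficient of $\lambda_1\cdots\lambda_N$ is the integral over $E_1\times\cdots\times E_N$ of the sum in (ii). Hence this sum is zero almost everywhere. It is a polynomial of degree at most $m$ in $\theta$, so using $m+1$ values of $\theta$ gives (ii).

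Suppose (ii) holds. Subtract from $\psi$ its projection onto the closed span of the basic functions. By the two implications just proved, the remainder still satisfies (ii). We may thus assume that $\psi$ is orthogonal to every basic function, and must show $\psi=0$.

Apply Lemma~\ref{lem:dual} to $H=\psi q/T$. For almost every $X$, the $t_i$ are distinct because $\beta^*\ne0$, and the value of $H$ at a permutation $X_\pi$ of $X$ depends only on the set $L$ of points placed in labeled positions. The identity $\sA(t_1H)=0$ at these permutations is \eqref{eq:three}. By Lemma~\ref{lem:alg} this function of $L$ lies in $V$. Condition (ii) then gives
\[
0=\sum_\pi(\psi TH)(X_\pi)=\sum_\pi\psi(X_\pi)^2q(X_\pi).
\]
Since $q>0$, it follows that $\psi=0$ almost everywhere. \qed

\subsection{Proof of Lemma \ref{lem:bound}}

First hold $\Lambda^*$ fixed and regard $(\omega,X)$ as observed. The gradient $\partial\rho/\partial\beta=\int p(1-p)x\,\dif F$ is uniformly bounded, so $\rho$ stays away from $0$ and $1$ for $\beta$ near $\beta^*$. The root density is continuously differentiable in $\beta$, and the Fisher information is finite and continuous by dominated convergence. These conditions imply differentiability in quadratic mean (DQM) with score $S$ \citep[Lemma 7.6]{vdv}. DQM is preserved when only $X$ is observed, and the score becomes $\E(S\mid X)$ \citep[Proposition A.5.5]{bickel1993}.

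We record a consequence. Suppose $\psi(X;\beta)$ and its first two derivatives in $\beta$ are uniformly bounded near $\beta^*$, and $\psi(X;\beta)$ has mean zero under $(\beta,\Lambda^*)$. Differentiating the mean gives
\begin{equation}\label{eq:stein}
\E(\psi S)=-\E(\partial\psi/\partial\beta).
\end{equation}

Now consider the paths $\beta_s=\beta^*+sb$ and $\Lambda_s=\Lambda^*+s\sum_ka_k(\delta_{\omega_k}-\Lambda^*)$ for small $s\ge0$. The sum is finite, $a_k\ge0$, and each $\omega_k$ has a bounded density with compact support. Regularity refers to these paths. The density of $X$ is $q(X;\beta_s)(1+sr_s)$, where
\[
r_s=\sum_ka_k\{q(X\mid\omega_k;\beta_s)/q(X;\beta_s)-1\}.
\]
The $r_s$ are uniformly bounded and converge to $r_0$ in $P$-probability. Hence the path is DQM with score $b^\T\E(S\mid X)+r_0$. These scores form a convex cone, and the efficient score is $\Pi_m\E(S\mid X)=\Pi_mS$. The first claim is the convolution theorem for a convex tangent cone with nonsingular efficient information \citep[Theorem 25.20 and Lemma 25.25]{vdv}.

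By Le Cam's third lemma, the influence function $\varphi$ of a regular asymptotically linear estimator satisfies $\E\{\varphi(b^\T S+r_0)\}=b$ on all these paths. Thus its coordinates lie in $\sU_m$ and $\E\{\varphi(\Pi_mS)^\T\}=\mathrm{Id}$. This is impossible if $I_m=0$.

Finally, $S_c$ is square integrable and satisfies (ii) of Proposition~\ref{pro:char} with $m=0$. Given $\omega$, the difference $S-S_c$ is symmetric in $x_1,\ldots,x_n$, and is therefore orthogonal to the type I functions. Hence $\Pi_0S=S_c$. \qed

\subsection{Proof of Proposition \ref{pro:est}}

We use $I_m\succ0$ from Proposition~\ref{pro:gain}, whose proof does not depend on the present one.

\emph{Identification.} Suppose that $\E\Psi(X;\beta')=0$ for some $\beta'\in\mathcal B$, and mark quantities evaluated at $\beta'$ by a prime. Apply Lemma~\ref{lem:dual} at $\beta'$ to $H=q/T'$. If both classes are labeled, then $q/T'$ and $q/T$ are both symmetric in $(x_1,x_2)$. So is $T'/T$, which forces $\beta'=\beta^*$. If only controls are labeled, then $T'=1$, and \eqref{eq:AB} gives
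\[
0=\sA(t_1'q)=B\,\sA(t_1't_{n+1}).
\]
Up to sign, the last factor is the determinant with rows $(1,t_i,t_i')$, $i\in\{1,2,n+1\}$. Exponentials with distinct exponents are linearly independent, and $\beta^*$ and $\beta'$ are nonzero. Hence again $\beta'=\beta^*$.

\emph{Initial estimator.} By the bounds on $\Psi$, the average $\mathbb P_K\Psi(\beta)$ converges in probability to $\E\Psi(\beta)$ uniformly on $\mathcal B$. So $\check\beta$ is consistent. By \eqref{eq:stein},
\[
D:=-\E(\partial\Psi/\partial\beta^\T)=\E(\Psi S^\T).
\]
This map is injective, by Proposition~\ref{pro:char} and $I_m\succ0$. For some $c>0$, with probability tending to one,
\[
c\|\check\beta-\beta^*\|\le\|\mathbb P_K\Psi(\check\beta)-\mathbb P_K\Psi(\beta^*)\|\le2\|\mathbb P_K\Psi(\beta^*)\|=O_p(K^{-1/2}).
\]
It follows that $\hat D-D$ and $\mathbb P_K\Psi(\check\beta)^{\otimes2}-\Omega$ are $O_p(K^{-1/2})$ in Hilbert--Schmidt norm, where $\Omega=\E\Psi^{\otimes2}$.

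\emph{One-step estimator.} Let $\lambda=K^{-1/5}$ and $\Gamma_\lambda=(\Omega+\lambda\,\mathrm{Id})^{-1}D$. Then $\|\Gamma_\lambda\|=O(\lambda^{-1})$, and the resolvent identity gives
\[
\|\hat\Gamma-\Gamma_\lambda\|=O_p(\lambda^{-2}K^{-1/2})=o_p(1).
\]
For each $b$, the vector $\Gamma_\lambda b$ minimizes $\E(b^\T\Pi_mS-\gamma^\T\Psi)^2+\lambda\|\gamma\|^2$ over $\gamma\in\ell^2$. The functions $\gamma^\T\Psi$ are dense in $\sU_m$, so the minimum tends to zero with $\lambda$. Thus $\Gamma_\lambda^\T\Psi\to\Pi_mS$ in $L^2(P)$. Consequently $\Gamma_\lambda^\T D\to I_m$, and $\hat\Gamma^\T\hat D\to I_m$ in probability. A Taylor expansion gives
\[
\mathbb P_K\Psi(\check\beta)=\mathbb P_K\Psi(\beta^*)-\hat D(\check\beta-\beta^*)+O_p(K^{-1}).
\]
Substituting this in the definition of $\hat\beta_m$,
\begin{align*}
\sqrt K(\hat\beta_m-\beta^*)&=(\hat\Gamma^\T\hat D)^{-1}\big\{\sqrt K\,\hat\Gamma^\T\mathbb P_K\Psi(\beta^*)+O_p(K^{-3/10})\big\}\\
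&=I_m^{-1}\sqrt K\,\mathbb P_K\Pi_mS+o_p(1).
\end{align*}
In the last step, $\hat\Gamma$ is replaced by $\Gamma_\lambda$ because $\sqrt K\,\mathbb P_K\Psi(\beta^*)=O_p(1)$, and then $\Gamma_\lambda^\T\Psi$ by $\Pi_mS$ by Chebyshev's inequality. Regularity follows from Le Cam's third lemma. \qed

\subsection{Proofs of Lemmas \ref{lem:alg} and \ref{lem:dual}}

\emph{Lemma \ref{lem:alg}.} The functions spanning $V$ satisfy \eqref{eq:three}, because the cyclic sums of $t_i-t_j$ and of $(t_i-t_j)t_k$ vanish. The space $V$ is also spanned by the elementary symmetric polynomials of degrees $0,\ldots,m$ in $(t_k:k\notin L)$. A linear relation among these would annihilate the coefficient vector of $\prod_{k\in U}(z+t_k)$ for every $m$-subset $U$. The subsets $U\subset\{1,\ldots,m+1\}$ give a Lagrange basis of the polynomials in $z$ of degree at most $m$, so the relation is trivial. Hence $\dim V=m+1$.

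It remains to show that the solutions of \eqref{eq:three} have dimension at most $m+1$. If $L$ is not a set of consecutive integers, take $i=\min L$, $k=\max L$, some $j\notin L$ between them, and $R=L\setminus\{i,k\}$. Then \eqref{eq:three} expresses $H(L)$ through two sets of smaller diameter. By induction, $H$ is determined by its values on the $m+1$ sets of $n$ consecutive integers. \qed

\smallskip
\emph{Lemma \ref{lem:dual}.} By a change of variables, $H-H\circ\tau$ and $\sA(t_1H)$ integrate to zero against every $h$ in the countable family. For each rational $r$, their convolutions with $(1-\|\cdot\|/r)_+$ are continuous and vanish at rational points, hence everywhere. Normalize the kernel and let $r\to0$. \qed

\section{Technical details for Sections \ref{sec:comp} and \ref{sec:gauss}}

\subsection{Proof of Proposition \ref{pro:gain}}

(i) If $n=1$, every basic function changes sign under a transposition of unlabeled subjects, and so has mean zero given $(\omega,x_1)$. Since $S$ is a function of $(\omega,x_1)$, Proposition~\ref{pro:char} gives $\Pi_mS=0$.

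(ii) The spaces $\sU_m$ increase and $S$ does not depend on $m$. So $I_m$ is nondecreasing, and $I_1-I_0=\var(\Pi_1S-S_c)$. Fix $m=1$ and $b\ne0$. It suffices to find $\psi\in\sU_1$ with $\E\{\psi\,b^\T(S-S_c)\}\ne0$. Write $v_i=b^\T x_i$. Choose $z\in\bbR^d$ with $\beta^{*\T}z=1$ and $\gamma:=b^\T z\ne0$. Call a function alternating if it changes sign under each transposition of $(x_1,x_2,x_{n+1})$.

\emph{Only controls are labeled.} Here $S_c=0$. The function $Q=\sA(v_1t_1t_{n+1})$ is, up to sign, the determinant with rows $(1,t_i,v_it_i)$. At $(x_1,x_2,x_{n+1})=(z,0,-z)$, its absolute value is $2|\gamma|(\cosh1-1)>0$. Let $c=\sgn(Q)1\{\|X\|\le R\}$ for a large $R$, and $\psi=t_1c$. Since $c$ is alternating, $\psi$ has mean zero for every $(\beta,\omega)$, as in the proof of Proposition~\ref{pro:char}. By \eqref{eq:stein}, \eqref{eq:AB} and $\sA(v_1t_1)=0$,
\[
\E(\psi\,b^\T S)=-\E(v_1t_1c)=-\frac16\int_{\|X\|\le R}B\,|Q|\,\dif X<0.
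\]

\emph{Both classes are labeled.} Here $y_1=1$, and any bounded alternating function $c$ has mean zero for every $(\beta,\omega)$. Thus $c\in\sU_1$, and $\E(cS)=0$ by \eqref{eq:stein}. Put $s=b^\T S_c$, $Q_0=\sA(t_1s)$ and $Q_1=\sA(t_1t_{n+1}s)$. By \eqref{eq:AB},
\[
\E(cs)=\frac16\int c\,(AQ_0+BQ_1)\,\dif X.
\]
Take $c=\sgn(Q_0)1\{Q_0Q_1>0\}$, with $Q_0$ and $Q_1$ evaluated at $\beta^*$. This function is alternating. Since $Q_0$ and $Q_1$ are continuous, $\E(cs)>0$ provided $Q_0Q_1>0$ at one point.

First let $n=2$, so that $s=(v_1-v_2)t_2/(t_1+t_2)$. With
\[
k_{ij}=\frac{v_i-v_j}{\sinh(\eta_i-\eta_j)}=\frac{2t_it_j(v_i-v_j)}{t_i^2-t_j^2},
\]
direct substitution gives
\[
Q_0=\sum_\cyc(t_i-t_j)k_{ij},\qquad Q_1=t_1t_2t_3\sum_\cyc(t_j^{-1}-t_i^{-1})k_{ij}.
\]
At $(x_1,x_2,x_3)=(z,0,-z)$, we have $k_{12}=k_{23}=\gamma/\sinh1$ and $k_{31}=2\gamma/\sinh2$. Therefore
\[
Q_0=Q_1=2\gamma\sinh1\left(\frac1{\sinh1}-\frac2{\sinh2}\right)=2\gamma(1-\sech\,1)\ne0.
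\]

For $n>2$, keep this triple, put $x_i=(2y_i-1)Rz$ for $3\le i\le n$, and let $R\to\infty$. In \eqref{eq:cl}, a subset $C$ that omits one of these cases or includes one of these controls has relative weight $O(e^{-R})$, and contributes $O(Re^{-R})$ to the score. So $s$ converges to its value for $n=2$ at each of the six arrangements of the triple. Hence $Q_0Q_1>0$ for large $R$. \qed

\subsection{Proof of Proposition \ref{pro:pair}}

Condition (ii) of Proposition~\ref{pro:char} applies separately to each unordered triple. The projection can therefore be computed conditionally on the triple, with conditional inner product $\langle\cdot,\cdot\rangle$. On the six arrangements, the unbiased functions form a space of dimension four. Three dimensions consist of the type I functions, which have mean zero given the unlabeled point. The fourth is spanned by the sign $c$ of the arrangement.

The residual of $c$ after projection onto the type I functions is its mean given the unlabeled point, say $\tilde c$. Since $\pi_{ij}/\pi_{ji}=t_i/t_j$, we have $\tilde c=\tanh\{(\eta_i-\eta_j)/2\}$ when the labeled pair is $\{i,j\}$, with $(i,j)$ in cyclic order. The probability of this pair is $\delta_{ij}\coth\{(\eta_i-\eta_j)/2\}$.

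As shown in the proofs of Lemma~\ref{lem:bound} and Proposition~\ref{pro:gain}, $S-S_c$ is orthogonal to type I functions and $S$ to alternating functions. Both classes are closed under multiplication by bounded symmetric functions, so these relations also hold conditionally. Thus
\[
\Pi_1S-S_c=-\frac{\langle S_c,c\rangle}{\langle\tilde c,\tilde c\rangle}\,\tilde c.
\]
Here $\langle\tilde c,\tilde c\rangle=\sum_\cyc\delta_{ij}\tanh\{(\eta_i-\eta_j)/2\}$, and
\[
\langle S_c,c\rangle=\sum_\cyc(\pi_{ij}+\pi_{ji})\frac{2t_it_j}{(t_i+t_j)^2}(x_i-x_j)=\sum_\cyc\frac{\delta_{ij}(x_i-x_j)}{\sinh(\eta_i-\eta_j)}.
\]
Taking the variance completes the proof. \qed

\subsection{Proof of Proposition \ref{pro:limit}}

\emph{Upper bound.} Let $S^+=\sum_{i\le n}(y_i-p_i)(x_i-\bar x)$. Given $\omega$, its terms are independent with mean zero. So $\var(S^+)=I^+$, which is finite because $w\le np(1-p)/\epsilon$. For a basic function $\psi$, differentiating $\E(\psi\mid\omega)=0$ in $\alpha$ with $F$ fixed gives $\E\{\psi\sum_{i\le n}(y_i-p_i)\mid\omega\}=0$. Now $S-S^+$ equals $\bar x\sum_{i\le n}(y_i-p_i)$ plus a function of $\omega$. Hence $\Pi_mS=\Pi_mS^+$ and $I_m\preceq I^+$.

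\emph{Lower bound.} Extend each set by an infinite sequence $u_j=x_{n+j}$ of unlabeled subjects, and write $X_L=(x_1,\ldots,x_n)$. Let $\sU_\infty$ be the closure of $\bigcup_m\sU_m$, with projection $\Pi_\infty$. Then $I_\infty=\var(\Pi_\infty S)$. Define
\[
S^-=\sum_{i=1}^n(y_i-p_i)\{x_i-e(\eta_i)\}.
\]
The distribution of $x$ given $\beta^{*\T}x$ is the same under $F$, $G_0$ and $G_1$. Thus $S^-$ has mean zero given $(\omega,\eta_1,\ldots,\eta_n)$ and has variance $I^-$. Also, $S-S^-$ is a function of these conditioning variables, and so is orthogonal to $S^-$. If the coordinates of $S^-$ lie in $\sU_\infty$, then $\Pi_\infty S=S^-+\Pi_\infty(S-S^-)$ is an orthogonal sum, and $I_\infty\succeq I^-$. We prove this membership in three steps. We may assume $d\ge2$, since $S^-=0$ for $d=1$.

\emph{Step 1.} Let $\psi$ be a basic function for $m=1$, and $\kappa(\omega)$ a bounded function. We claim that
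\begin{equation}\label{eq:W}
\kappa(\omega)\,\E\{\psi(X_L,u_1)\mid\omega,X_L\}\in\sU_\infty.
\end{equation}
Since $\rho$ is strictly increasing in $\alpha$, the hypothesis makes $\omega$ a function of $F$. In turn, $F$ is almost surely determined by $(u_{j+1},u_{j+2},\ldots)$, for any $j$. By martingale convergence,
\[
\kappa_{jm}:=\E(\kappa\mid u_{j+1},\ldots,u_m)\to\kappa\quad\text{in }L^2\text{ as }m\to\infty.
\]
The product $\kappa_{jm}\psi(X_L,u_j)$ is a bounded function of the data. Under every $\omega$, its two factors are independent and the second has mean zero. So it lies in $\sU_m$, and $\kappa\psi(X_L,u_j)\in\sU_\infty$. Averaging over $j\le J$ and letting $J\to\infty$ gives \eqref{eq:W}.

\emph{Step 2.} Let $\xi(\omega,X_L)$ be square integrable and orthogonal to all the functions \eqref{eq:W}. It suffices to show $\E(\xi S^-)=0$, because the coordinates of $S^-$ then lie in the closed span of those functions.

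There are countably many basic functions. So for almost every $\omega$, we have $\E(\xi\psi\mid\omega)=0$ for all of them, and $\E(\xi^2\mid\omega)<\infty$. Fix such an $\omega$. Lemma~\ref{lem:dual} with $H=\xi\,q(X\mid\omega)/T$ and $m=1$ shows that $\xi$ is symmetric in $X_L$ and that $\sA\{t_1(1+\theta t_{n+1})\xi\}=0$. Fix almost any value of $(x_3,\ldots,x_n)$ and suppress it from the notation. Using
\[
p_i-p_j=\frac{\theta(t_i-t_j)}{(1+\theta t_i)(1+\theta t_j)},
\]
the last identity becomes, for almost every $(x_1,x_2,u)$,
\[
(p_1-p_2)\xi(x_1,x_2)+\{p_2-p(u)\}\xi(x_2,u)+\{p(u)-p_1\}\xi(x_1,u)=0.
\]
By Fubini's theorem, we can fix $u$ so that this holds for almost every $(x_1,x_2)$. With $\phi(x)=\{p(x)-p(u)\}\xi(x,u)$, we obtain
\begin{equation}\label{eq:dd}
\xi(x_1,x_2)=\frac{\phi(x_1)-\phi(x_2)}{p_1-p_2}\quad\text{almost everywhere.}
\end{equation}

\emph{Step 3.} We show that square integrability forces $\phi$ to depend on $x$ only through $\eta=\beta^{*\T}x$. Use linear coordinates $x=(\eta,r)$ with $r\in\bbR^{d-1}$. For $R>0$, let
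\[
\nu(\eta)=\inf_{a\in\bbR}\int_{\|r\|\le R}\{\phi(\eta,r)-a\}^2\dif r.
\]
The densities of $G_0$ and $G_1$ are continuous and positive, so $\xi^2$ is locally Lebesgue integrable. Integrate the square of \eqref{eq:dd} over $|\eta_i|\le R$ and $\|r_i\|\le R$, $i=1,2$. Since $|p_1-p_2|\le|\eta_1-\eta_2|$, this gives
\[
\int_{-R}^R\int_{-R}^R\frac{\nu(\eta_1)}{(\eta_1-\eta_2)^2}\,\dif\eta_2\,\dif\eta_1<\infty.
\]
The inner integral is infinite whenever $\nu(\eta_1)>0$. Hence $\nu=0$ almost everywhere on $[-R,R]$. As $R$ is arbitrary, $\phi$ is almost everywhere a function of $\eta$.

By \eqref{eq:dd}, $\xi$ depends on $x_1$ only through $\eta_1$, and by symmetry the same holds for each $x_i$. The $i$th term of $S^-$ has mean zero given $\omega$, $\eta_i$ and the other labeled predictors. Thus $\E(\xi S^-)=0$, which proves the lower bound.

\emph{Equality.} If $b^\T e(\eta)$ is free of $\eta$, then it equals $b^\T\bar x$, because $p$ is a function of $\eta$. Hence $b^\T I^-b=b^\T I^+b$. The non-negative definite matrix $I^+-I_\infty$ then annihilates $b$. \qed

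\subsection{Proof of Proposition \ref{pro:gauss}}

Take $\|b\|=1$, and let $J(\Delta)=\E(1+e^W)^{-2}$ for $W\sim\N(\Delta^2/2,\Delta^2)$. Given $\omega$, the log odds $\alpha+\beta^{*\T}x$ is distributed as $W$ under $G_1$ and as $-W$ under $G_0$. In both classes, the component of $x-\mu$ orthogonal to $\beta^*$ is standard normal and independent of the log odds. Proposition~\ref{pro:limit} therefore gives
\[
I_\infty b=I^+b=\E\Big\{\int(1-p)^2\dif G_1+\int p^2\dif G_0\Big\}\,b=2J(\Delta)\,b.
\]
The conditional score is $S_c=(x_1-x_2)/(1+e^{\eta_1-\eta_2})$, where $x_1-x_2\sim\N(\beta^*,2\,\mathrm{Id})$ and $\eta_1-\eta_2\sim\N(\Delta^2,2\Delta^2)$. Hence $I_0b=2J(\sqrt2\Delta)\,b$, and the limit in the proposition equals $J(\Delta)/J(\sqrt2\Delta)$.

The density of $W$ at $a$ is $e^{a/2-\Delta^2/8}$ times the $\N(0,\Delta^2)$ density. The even part of $e^{a/2}(1+e^a)^{-2}$ is $\sech(a/2)/4$. So
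\[
J(\Delta)=\tfrac14e^{-\Delta^2/8}\,\E\,\sech(\Delta Z/2),
\]
which gives the stated formula. The two bounds hold because $\E\,\sech(\Delta Z/2)$ is strictly decreasing in $\Delta$, while
\[
\Delta\,\E\,\sech(\Delta Z/2)=(2\pi)^{-1/2}\int\sech(a/2)\,e^{-a^2/(2\Delta^2)}\dif a
\]
is strictly increasing. \qed

\end{document}
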